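# Automatic Differentiation of All Fixed-Step First-Order Methods in Parametric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the derivatives of the iterates of a first-order method converge to the derivative of the minimizer of a parametric problem. Known answers use the structure of the method, usually a contraction property. We show that a worst-case convergence rate is enough. Let a method with predetermined coefficients have rate $r_k$ on a class of smooth strongly convex functions, where $r_k$ decays slightly faster than $k^{-1/2}$. At every sufficiently regular minimizer with Hessian strictly inside the class, its derivative sequence then converges like $O(\sqrt k\,r_k)$, and its $n$-th derivatives converge like $O(k^{n/2}r_k)$. Step sizes and memory may be unbounded. The factor $k^{n/2}$ and the threshold exponent $1/2$ are optimal. The proof rests on a new inequality for the area enclosed by a Markov chain.

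## 1 Introduction

Let $f:\mathbb R^N\times\mathbb R^P\to\mathbb R$ be smooth, and let $x^*(u)$ solve

$$\min_{x\in\mathbb R^N} f(x,u). \tag{P}$$

Gradient-based bilevel and hyperparameter optimization need the derivative $D_ux^*$. The simplest way to estimate it is to run a solver and apply automatic differentiation (AD) to its iterates $x^{(k)}(u)$.

Mehmood and Ochs [14] showed that the derivative sequences of Gradient Descent and the Heavy-ball method inherit the linear rates of the iterates. This suggests a general principle: whatever convergence guarantee a method has, its derivatives should have almost the same one. However, convergence of functions does not imply convergence of their derivatives, and the existing proofs analyze individual steps of the method. For some methods, such as Gradient Descent with long steps [2, 19], individual steps expand errors and only the run as a whole is controlled.

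We prove the principle for all *fixed-step methods*

$$x^{(k)}=x^{(0)}-\sum_{j<k}h_{kj}\nabla_xf(x^{(j)},u), \tag{FM}$$

where the $h_{kj}$ are arbitrary real numbers chosen in advance. Our results are as follows.

- A worst-case rate $r_k$ for the iterates implies the rate $k^{n/2}r_k$ for their $n$-th derivatives, provided $r_k$ decays slightly faster than $k^{-1/2}$ (Theorem 5). Nothing else is assumed about the method.
- Every method with rate $O(k^{-p})$, $p>1$, for the values of smooth convex functions has convergent derivatives (Corollary 7).
- Both statements are sharp. The factor $k^{n/2}$ is attained, and the second statement fails for $p=1$ (Proposition 10).
- Every $k$-step guarantee survives perturbations of the oracle that are not gradients and have Lipschitz constant of order $k^{-1/2}$ (Theorem 4). This is the mechanism behind the first two results.

### 1.1 Related Work

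Gilbert [9] proved derivative convergence for stationary iterations whose Jacobian at the fixed point has spectral radius below one, and Christianson [6] treated the reverse mode. Beck [4] allowed convergent sequences of iteration maps, and Griewank et al. [11] allowed varying preconditioners under a contractivity condition. Rates for optimization algorithms were given in [14, 1, 10], and nonsmooth contractions were studied in [5]. Pauwels and Vaiter [16] treated the Sinkhorn iteration using its specific structure.

The closest general result is that of Mehmood and Ochs [15] on time-varying updates. It requires the Jacobians of the steps to be eventually contractive in a fixed norm, or to converge to a matrix with spectral radius below one. This excludes, for example, unbounded step sizes.

Scieur et al. [17] cover general first-order methods, but only on quadratics. They find a loss of $k^2$ for the Chebyshev method; see also [13]. A guarantee on quadratics alone says nothing about derivatives on other functions (Remark 11).

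Our certificates come from performance estimation [8, 18], in the cyclic form used by Lee and Seiler [12]. Norms built from successive Schur complements of an Eulerian Laplacian appear in the work of Cohen et al. [7], where the elimination order can be chosen. Here the method dictates the order. To our knowledge, the inequality for an arbitrary order (Lemma 3) is new.

## 2 Problem Setting

We fix a parameter $u$, a point $x^*$ and an order $n\ge1$.

**Assumption A1.** The function $f$ is of class $C^{n+1}$, $\nabla_xf(x^*,u)=0$, and $H_*:=\nabla_x^2f(x^*,u)$ is positive definite.

**Assumption A2.** The map $D^n(\nabla_xf)$ is Lipschitz continuous near $(x^*,u)$.

For $n=1$, these are local versions of the assumptions in [14]. By the implicit function theorem, $x^*$ extends to a $C^n$ branch of local minimizers near $u$. We do not assume convexity unless we say so.

### 2.1 Methods and Rates

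A *run* of (FM) is any sequence of pairs $(X_j,G_j)$ in a Euclidean space such that $X_k=X_0-\sum_{j<k}h_{kj}G_j$. It is a run *on* $F$ if $G_j=\nabla F(X_j)$ for all $j$. Direct sums and linear images of runs are runs, and the points $X_j$ may be translated. A method with several sequences, such as Nesterov's, is put in the form (FM) by listing all the points it computes.

Let $\Sigma\subset(0,\infty)$ be finite and let $0<d<\min\Sigma$. The class $\mathcal F(\Sigma,d)$ consists of all functions, in all finite dimensions, of the form

$$F(X)=\tfrac12\langle X,HX\rangle+\psi(X),$$

where $H$ is symmetric with spectrum in $\Sigma$, $\nabla\psi$ is $d$-Lipschitz, and $\nabla\psi(0)=0$. The class is closed under direct sums and under the rescaling $F\mapsto R^2F(\cdot/R)$.

**Example 1.** The $m$-strongly convex functions with $L$-Lipschitz gradient and minimizer $0$ form the class
$$\mathcal F_{m,L}=\mathcal F\big(\{\tfrac{L+m}2\},\tfrac{L-m}2\big).$$
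If $\Sigma$ is the spectrum of $H_*$ and $d$ is small, the class contains only slight perturbations of quadratics.

The method *has rate* $(r_k)$ on a class, where $r_k>0$, if $\|X_k\|\le r_k\|X_0\|$ for every run on a member of the class. We write $\bar r_k=\sup_{j\ge k}r_j$.

### 2.2 Recap of AD

The starting point and the coefficients do not depend on $u$. In a direction $s\in\mathbb R^P$, forward mode AD computes $\dot x^{(k)}=D_ux^{(k)}s$ by

$$\dot x^{(k)}=-\sum_{j<k}h_{kj}\,D(\nabla_xf)(x^{(j)},u)\,(\dot x^{(j)},s). \tag{FM-F}$$

Reverse mode evaluates the same Jacobian, so our results cover both modes. We write $\dot x^*=D_ux^*s$.

## 3 Stability of Fixed-Step Methods

By (FM-F), the points $\big(x^{(j)}-x^*,\ \varepsilon(\dot x^{(j)}-\dot x^*)\big)$ belong to a run of the same method in dimension $2N$. The guarantee of the method does not apply to this run, because the vector field that drives it is not a gradient. Near the origin, however, this field differs from a gradient by a map with Lipschitz constant of order $\varepsilon$ plus the distance to the origin. We therefore determine how large such a perturbation may be.

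A *circulation* on a finite set is an array $\lambda_{ij}\ge0$ with $\pi_i:=\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$. Its *Laplacian* acts on families of vectors by $(\Lambda X)_i=\sum_j\lambda_{ij}(X_i-X_j)$, and
$$\langle X,\Lambda X\rangle=\tfrac12\sum_{i,j}\lambda_{ij}\|X_i-X_j\|^2 .$$

Suppose that the Markov chain with transition probabilities $\lambda_{ij}/\pi_i$ is irreducible. Observing it only on a nonempty set $T$ gives an irreducible circulation on $T$ with the same weights $\pi_i$, called the *trace*. We use two standard facts.

- **(T1)** The Laplacian $\Lambda_T$ of the trace is the Schur complement of $\Lambda$ on $T$. Thus each $X$ on $T$ has a unique *harmonic extension*, for which $\Lambda X=0$ off $T$ and $\Lambda X=\Lambda_TX$ on $T$. The same holds for $\Lambda^\top$ and $\Lambda_T^\top$.
- **(T2)** Start the chain from the measure $\pi$ restricted to a nonempty set $T'\subseteq T$, and stop at its first return to $T'$. The expected number of transitions from $i$ to $j$ observed on $T$ is the $(i,j)$ entry of the trace.

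Let $I_t=\{*,0,\dots,t-1\}$ for $0\le t\le k$. The index $*$ stands for the minimizer, and all quantities of a run vanish there. Given an irreducible circulation on $I_k$, we write

$$\Lambda_t=\Lambda_{I_t},\qquad A_t=\tfrac12(\Lambda_t-\Lambda_t^\top),\qquad |X|_t^2=\langle X,\Lambda_tX\rangle .$$

The first lemma says that a guarantee at step $k$ has a certificate which also controls every earlier stage.

**Lemma 2.** Suppose that $\|X_k\|\le r\|X_0\|$ for all runs on $\mathcal F(\Sigma,d)$, where $k\ge1$, and let $\rho>r$. Then there is an irreducible circulation on $I_k$ with the following property. For every run and every symmetric $H$ with spectrum in $\Sigma$, the families $\xi=G-HX$, $U=dX+\xi$ and $V=dX-\xi$ satisfy

$$\|X_k\|^2+\langle U,\Lambda_kV\rangle\le\rho^2\|X_0\|^2,\qquad \langle U,\Lambda_tV\rangle\le\rho^2\|X_0\|^2\quad(0\le t\le k). \tag{1}$$

See Section A.1 for the proof.

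A perturbation that is not a gradient enters (1) through the skew parts $A_t$. The next lemma bounds them and is the main step of the paper.

**Lemma 3 (Area inequality).** For every irreducible circulation on $I_k$ and all families $X,Z$ in a Euclidean space,

$$|\langle Z,A_kX\rangle|\le340\sqrt k\,\max_{0\le t\le k}\big(|X|_t^2+|Z|_t^2\big).$$

See Section A.2 for the proof. If only $t=k$ were used on the right, a regular polygon traversed cyclically would force a factor of order $k$.

From now on, $c_0=1/20000$.

**Theorem 4.** Suppose that $\|X_k\|\le r\|X_0\|$ for all runs on $\mathcal F(\Sigma,d)$, where $k\ge1$. Let $0<\gamma<d$ and $F\in\mathcal F(\Sigma,d-\gamma)$. Consider a run with $G_j=\nabla F(X_j)+e_j$, where

$$\|e_i\|\le\eta_i\|X_i\|\quad(i<k),\qquad \|e_i-e_j\|\le\eta_i\|X_i-X_j\|\quad(i<j<k) \tag{2}$$

for some $\eta_0\ge\dots\ge\eta_{k-1}\ge0$. If $\sum_{j<k}\eta_j/\sqrt{j+1}\le c_0\gamma$, then

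$$\|X_k\|\le\sqrt2\,r\|X_0\| .$$

See Section A.3 for the proof.

## 4 AD of Fixed-Step Methods

We can now state the main result.

**Theorem 5.** Let (FM) have rate $(r_k)$ on $\mathcal F(\Sigma,d)$, with

$$\sum_{k\ge0}\frac{\bar r_k}{\sqrt{k+1}}<\infty. \tag{3}$$

Let Assumptions A1 and A2 hold, and let every eigenvalue of $H_*$ be at distance less than $d$ from $\Sigma$. If $x^{(k)}(u)\to x^*$, then there is a constant $C$ such that

$$\|D_u^lx^{(k)}(u)-D_u^lx^*(u)\|\le C\,k^{l/2}\,r_k\qquad(k\ge1,\ 0\le l\le n).$$

See Section A.4 for the proof. For the two standard function classes, convergence of the iterates is automatic.

**Corollary 6.** Let (FM) have rate $O(q^k)$ on $\mathcal F_{m,L}$, with $q<1$. Let $f(\cdot,u)$ be $m$-strongly convex with $L$-Lipschitz gradient. If A1 and A2 hold and $mI\prec H_*\prec LI$, then
$$\|D_u^nx^{(k)}-D_u^nx^*\|=O(k^{n/2}q^k).$$

**Corollary 7.** Let $p>1$. Suppose that (FM) satisfies
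$$F(X_k)-F(X^*)\le C'k^{-p}\|X_0-X^*\|^2\qquad(k\ge1)$$
for all convex $F$, in all dimensions, with $L$-Lipschitz gradient and a minimizer $X^*$. Let $f(\cdot,u)$ be such a function. If A1 and A2 hold and $H_*\prec LI$, then
$$\|D_ux^{(k)}-D_ux^*\|=O(k^{-(p-1)/2}).$$

See Section A.5 for both proofs.

**Remark 8.**

- Corollary 7 applies to the Gradient Descent schedule of Zhang et al. [19], which has $p\approx1.119$ and unbounded step sizes.
- Theorem 5 also covers methods that are only locally convergent. Suppose the $2\times2$ iteration matrices of the Heavy-ball method have spectral radius below $q<1$ at each eigenvalue of $H_*$. Each of them then has norm below $q$ for some inner product on $\mathbb R^2$. Summing these inner products over an eigenbasis shows that the method has rate $O(q^k)$ on $\mathcal F(\operatorname{spec}H_*,d)$ for small $d$. For convergent iterates, this recovers the linear derivative rate of [14].

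The constant in Theorem 5 depends on the early iterates. Such dependence is to be expected, since accelerated methods can be exponentially sensitive far from the minimizer [3]. Near the minimizer we obtain an explicit bound that is independent of the dimension. It also applies to methods designed for a fixed number of steps.

**Proposition 9.** Let (FM) have rate $r_0,\dots,r_k$ on $\mathcal F_{m,L}$ up to step $k\ge1$, and let $0<\gamma<(L-m)/2$. Assume that A1 holds, that $f(\cdot,u)$ is $(m+\gamma)$-strongly convex with $(L-\gamma)$-Lipschitz gradient, and that $D(\nabla_xf)(\cdot,u)$ is $M$-Lipschitz with $M>0$. Let $\kappa=\|D_ux^*\|$ and $\|x^{(0)}-x^*\|\le R$ with $R>0$. If

$$MR\sum_{j<k}\frac{\max_{j\le i\le k}r_i}{\sqrt{j+1}}\le\frac{c_0\gamma}8,$$

then

$$\|D_ux^{(k)}-D_ux^*\|\le2r_k\Big(\kappa+\frac{4MR(1+\kappa)}{c_0\gamma}\sqrt k\Big).$$

See Section A.6 for the proof.

## 5 Sharpness

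A combination of Gradient Descent and the Heavy-ball method attains our bounds. Fix $L,p>0$. Let $x^{(2i)}$ be the $i$-th iterate of Gradient Descent with step size $1/L$.

The odd indices are filled in blocks of length $K=1,2,4,\dots$. In each block, set $\theta=K^{-p}$, $\alpha=1/(LK)$ and

$$z_{-1}=z_0=(1-\theta)x^{(2K-2)}+\theta x^{(0)},\qquad z_{j+1}=z_j-\alpha\nabla_xf(z_j,u)+(z_j-z_{j-1}). \tag{4}$$

Put $x^{(2(K+j)-1)}=z_j$ for $0\le j<K$. This is a method of the form (FM).

**Proposition 10.** For every $m\in(0,L)$, this method has rate $O((k+1)^{-p})$ on $\mathcal F_{m,L}$. For $p=1/2$, it also satisfies the guarantee of Corollary 7 with exponent $1$. On $f(x,u)=ux^2/2$ with $x^{(0)}=1$, it satisfies

$$\limsup_{k\to\infty}\ k^{p-n/2}\,\big|D_u^nx^{(k)}(u)-D_u^nx^*(u)\big|>0$$

for every $u\in(0,L)$ and every $n\ge1$.

See Section A.7 for the proof. Taking $p>1/2$ shows that the factor $k^{n/2}$ in Theorem 5 cannot be reduced. Taking $p=1/2$ shows that the rate $k^{-1/2}$ for the iterates, or $1/k$ for convex function values, does not imply derivative convergence.

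**Remark 11.** A rate on quadratics alone, which corresponds to $d=0$, is not enough. Write $g=\nabla_xf(\cdot,u)$. After one gradient step of size $1/2$, iterate

$$x_{i+1}=x_i-\tfrac12g(x_i)+8^i\Big[g(x_i)+g(x_{i-1})-2g\big(\tfrac{x_i+x_{i-1}}2\big)\Big].$$

The bracket vanishes on every quadratic. For $f=x^2/2+ux^3/3$, $u=0$ and $x_0=1$, we get $x_i=2^{-i}$. However, $\dot x_{i+1}=\frac12\dot x_i-\frac124^{-i}+2^{i-1}$ tends to infinity.

## 6 Conclusion

For fixed-step methods on smooth problems, derivative convergence follows from the worst-case rate of the iterates and needs no separate analysis of the method. Each order of differentiation costs at most a factor $\sqrt k$, and this cost is attained. We do not treat coefficients that depend on the iterates, as in line search, or nonsmooth objectives. We also leave open the narrow range of rates that are $o(k^{-1/2})$ but violate (3).

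## A Proofs

### A.1 Proof of Lemma 2

We use the interpolation theorem of [18]. There is a convex function with $2d$-Lipschitz gradient and prescribed gradients $U_i$ at finitely many points $X_i$ if and only if there are numbers $\varphi_i$ such that

$$\varphi_j\ge\varphi_i+\langle U_i,X_j-X_i\rangle+\tfrac1{4d}\|U_i-U_j\|^2\qquad\text{for all } i,j.$$

Such numbers exist if and only if the last two terms have a nonpositive sum along each simple directed cycle $\mathcal C$. Since $V=2dX-U$, this sum equals $-\frac1{2d}\langle U,\Lambda^{\mathcal C}V\rangle$, where $\Lambda^{\mathcal C}$ is the Laplacian of the cycle.

Apply this to $\psi+\frac d2\|\cdot\|^2$. We find that the data $\xi_i=\nabla\psi(X_i)$, $i\in I_k$, come from some $\psi$ with $d$-Lipschitz gradient if and only if

$$q_{\mathcal C}:=\langle U,\Lambda^{\mathcal C}V\rangle\ge0\qquad\text{for all }\mathcal C. \tag{5}$$

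Every circulation is a nonnegative combination of cycles, so (5) then holds for every Laplacian.

In an eigenbasis of $H$, a run splits into scalar runs with $H=c\in\Sigma$. Up to step $k$, each scalar run is a linear function of the free variables $(X_0,U_0,\dots,U_{k-1})$. Moreover, $V_j$ depends only on $X_0,U_0,\dots,U_j$.

The quantities $q_{\mathcal C}$ and $q_0:=\|X_k\|^2-\rho^2\|X_0\|^2$ are therefore linear in the Gram matrices $(\Gamma_c)_{c\in\Sigma}$ of the free variables. Every tuple of positive semidefinite matrices occurs. Let $\mathcal K$ be the compact convex set of such tuples with total trace one.

At no point of $\mathcal K$ are all these quantities nonnegative. Indeed, (5) makes the run a run on a member of $\mathcal F(\Sigma,d)$. Then $X_0\ne0$, because otherwise the whole run would vanish, and hence $q_0<0$.

Strictly separating the image of $\mathcal K$ from the nonnegative orthant gives weights $w\ge0$ with $w_0q_0+\sum w_{\mathcal C}q_{\mathcal C}<0$ on $\mathcal K$. By compactness we may make all weights positive, and then normalize $w_0=1$. By homogeneity, the Laplacian $\Lambda=\sum w_{\mathcal C}\Lambda^{\mathcal C}$ satisfies the first inequality in (1).

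For the second inequality, replace the free variables $U_j$, $j\ge t$, by the harmonic extension of $U|_{I_t}$ for $\Lambda^\top$. This does not change $X_0$, nor $U$ and $V$ on $I_t$. By (T1), the new run has $\langle U,\Lambda V\rangle=\langle U,\Lambda_tV\rangle$. Apply the first inequality to it. ∎

### A.2 Proof of Lemma 3

Place node $i$ at the point $(X_i,Z_i)$, and let
$$\omega\big((x,z),(x',z')\big)=\langle x,z'\rangle-\langle z,x'\rangle .$$
The *area* of a closed polygon $(y_i)$ is $\frac12\sum_i\omega(y_i,y_{i+1})$. The area of an open path is the area obtained by closing it with its chord. The *energy* of a path is the sum of its squared edge lengths.

Scale the circulation so that $\pi_*=1$. Let $W$ be the random walk from $*$ until its first return. By (T2), the expected area of $W$ is $\langle Z,A_kX\rangle$, and the expected energy of $W$ observed on any $I_t$ is at most

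$$E:=2\max_t\big(|X|_t^2+|Z|_t^2\big).$$

We must show that $|\mathbb E\operatorname{area}(W)|\le170\sqrt k\,E$. We will build $W$ in about $\sqrt k$ stages, each of which adds expected area of order $E$ on average.

**Step 1: walks with few distinct nodes.** Define the *cost* of a walk as its energy times the number of distinct nodes it visits. Then

$$\text{the absolute area and the squared chord length of a walk are each at most its cost.} \tag{6}$$

To see this, split the edges into simple cycles and one simple path between the endpoints. A closed polygon of length $\ell$ has absolute area at most $\ell^2/4$. Closing the simple path at most doubles its length. Now apply the Cauchy–Schwarz inequality to each part.

**Step 2: intermediate polygons.** Fix a set $B\subseteq I_k$ containing $*$. Cut $W$ into *segments*, each of which starts at a visit to $B$ and ends just before the next such visit. Let $D$ be the expected total cost of the segments.

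If a segment meets $I_t$, its *$t$-core* is the part between its first and last visits to $I_t$. Let $\Pi_t$ be the closed polygon that follows the $t$-cores and joins consecutive ones by straight *bridges*. Then $\Pi_0$ is a point and $\Pi_k=W$. Each bridge is a step of $W$ observed on $I_t$, so the bridges of $\Pi_t$ have expected energy at most $E$.

Let $t<t'$. The $t'$-cores arise from the $t$-cores by adding *new pieces*. A new piece either extends an old core at one end or is an entire new core. Let $D_{t,t'}$ be the expected total cost of the new pieces, and put $E_{t,t'}=E+D_{t,t'}$. For any partition of $[0,k]$ into intervals $(t,t')$ with integer endpoints, all new pieces are edge-disjoint parts of segments. Therefore

$$\sum D_{t,t'}\le D. \tag{7}$$

Consider one bridge of $\Pi_t$. Among the segments that it skips, let $J$ be the number that meet $I_{t'}$, and let $y_1,\dots,y_J$ be the positions of their first visits to $I_{t'}$. Let $y_0$ and $y_{J+1}$ be the endpoints of the bridge. We call $y_0,\dots,y_{J+1}$ a *reduced path*. Let $S_{t,t'}$ be the expected total area of the reduced paths.

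Between consecutive points $y_i$, the polygon $\Pi_{t'}$ consists of one bridge and at most two new pieces. First replace each new piece by its chord. By (6), this changes the expected area by at most $D_{t,t'}$, and these chords and the bridges together have expected energy at most $E_{t,t'}$. Then replace each resulting group of at most three edges by its chord, and use (6) with at most four nodes. We obtain

$$\big|\mathbb E\operatorname{area}(\Pi_{t'})-\mathbb E\operatorname{area}(\Pi_t)\big|\le5E_{t,t'}+|S_{t,t'}|, \tag{8}$$

and the reduced paths have expected total energy at most $4E_{t,t'}$.

If $t'=t+1$, then $y_1=\dots=y_J$, since only one node is added. Each reduced path then bounds a possibly degenerate triangle, whose absolute area is at most a quarter of the energy of the path. Hence

$$|S_{t,t+1}|\le E_{t,t+1}. \tag{9}$$

**Step 3: the chain of segments.** The *type* of a segment records its first and last nodes in each $I_t$ that it meets, together with the node of $B$ that follows it. There are finitely many types. Let $\mu_\sigma$ be the expected number of segments of type $\sigma$ in $W$, and discard the types with $\mu_\sigma=0$.

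If the walk is continued forever, the successive types form an irreducible Markov chain with invariant measure $(\mu_\sigma)$. Let $\mathcal L$ be the Laplacian of the corresponding circulation. The law of the next type depends only on the node of $B$ at which the next segment starts. Thus the transition matrix has rank at most $|B|$, and

$$\operatorname{rank}(\mathcal L-\mathcal L^\top)\le2|B|. \tag{10}$$

Let $T_t$ be the set of types that meet $I_t$. Then $W$ corresponds to an excursion of the type chain from $T_0$.

For $t<t'$, put $Q=T_{t'}\setminus T_t$. Let $\nu$ be the trace on $T_{t'}$, and let $\mathcal M$ be the $Q\times Q$ block of its Laplacian. We call $(t,t')$ *good* if

$$|\operatorname{Im}w^*\mathcal Mw|\le\operatorname{Re}w^*\mathcal Mw\qquad\text{for all }w\in\mathbb C^Q,$$

and *bad* otherwise. For a good interval, the skew part of $\mathcal M$ has norm at most one relative to the symmetric part. With $|a|_{\mathcal M}^2=\langle a,\mathcal Ma\rangle$, it follows that

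$$\Big|\sum_{\sigma,\sigma'\in Q}\mathcal M_{\sigma\sigma'}\,\omega(a_\sigma,b_{\sigma'})\Big|\le2|a|_{\mathcal M}|b|_{\mathcal M}. \tag{11}$$

**Step 4: good intervals add little area.** The reduced paths correspond to the excursions $\sigma_0,\dots,\sigma_{J+1}$ of the $\nu$-chain from $T_t$. The points $y_0$ and $y_{J+1}$ are functions of $\sigma_0$ and $\sigma_{J+1}$, respectively. The other points are $y_i=y(\sigma_i)$ for a function $y$ on $Q$. Write $\mathbf E$ for the expected sum over these excursions. Equivalently, $\mathbf E$ is integration over one excursion started from the measure $\mu|_{T_t}$.

For $\sigma\in Q$, let $h^+(\sigma)$ be the mean of $y_{J+1}$ for the chain started at $\sigma$. Let $h^-(\sigma)$ be the mean of $y_0$ for the reversed chain started at $\sigma$. Put $a=y-h^-$ and $b=y-h^+$ on $Q$, and extend both by zero to $T_t$.

Twice the area of a reduced path equals

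$$\sum_{i=1}^{J-1}\omega(y_i-y_0,\ y_{i+1}-y_{J+1})-\sum_{i=1}^{J}\omega(y_i-y_0,\ y_i-y_{J+1}).$$

Given a visit or a transition, the past and the future are independent. By (T2), the visits to $\sigma$ have total mass $\mu_\sigma$, and the transitions from $\sigma$ to $\sigma'$ have total mass $\nu_{\sigma\sigma'}$. Hence

$$2S_{t,t'}=-\sum_{\sigma,\sigma'\in Q}\mathcal M_{\sigma\sigma'}\,\omega(a_\sigma,b_{\sigma'}).$$

To bound $b$, set $h_0=y_0$, $h_{J+1}=y_{J+1}$, and $h_i=h^+(\sigma_i)$ for $1\le i\le J$. All increments of $(h_i)$ after the first have conditional mean zero, so the increments are orthogonal. Thus

$$\mathbf E\sum_{i=0}^J\|h_{i+1}-h_i\|^2=\mathbf E\|y_{J+1}-y_0\|^2\le E.$$

Since $b_{\sigma_i}=y_i-h_i$, (T2) gives

$$2|b|_{\mathcal M}^2=\mathbf E\sum_{i=0}^J\|b_{\sigma_{i+1}}-b_{\sigma_i}\|^2\le2\cdot4E_{t,t'}+2E .$$

So $|b|^2_{\mathcal M}\le5E_{t,t'}$. Time reversal gives the same bound for $a$. By (11),

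$$|S_{t,t'}|\le5E_{t,t'}\qquad\text{if }(t,t')\text{ is good.} \tag{12}$$

**Step 5: there are few bad intervals.** Let $(t_i,t_i')$, $1\le i\le K$, be bad intervals with $t_i'\le t_{i+1}$. We claim that $K\le4|B|$.

For each interval, choose $w_i$ with $\arg(w_i^*\mathcal M_iw_i)>\pi/4$, conjugating $w_i$ if necessary. Extend $w_i$ by zero to $T_{t_i}$, and then harmonically from $T_{t'_i}$ to all types. Call the result $v_i$.

The vector $\mathcal Lv_i$ vanishes off $T_{t'_i}$, while $v_j$ vanishes on $T_{t'_i}$ for $j>i$. Hence the matrix $(v_j^*\mathcal Lv_i)_{j,i}$ is triangular. By (T1), its diagonal entries are $w_i^*\mathcal M_iw_i$.

Write this matrix as $\Gamma+\mathrm i\Omega$ with $\Gamma$ and $\Omega$ Hermitian. The $v_i$ are linearly independent and vanish on $T_0$, so irreducibility gives $\Gamma\succ0$. By (10), $\Omega$ has rank at most $2|B|$.

Let $\beta_l$ be the eigenvalues of $\Gamma^{-1/2}\Omega\Gamma^{-1/2}$. For $0\le\theta\le1$, the eigenvalues of $\Gamma+\mathrm i\theta\Omega$ lie in the open right half-plane. The sum of their principal arguments is a continuous argument of the determinant, and so is $\sum_l\arctan(\theta\beta_l)$. Both vanish at $\theta=0$, so they agree. At $\theta=1$ this gives

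$$K\frac\pi4\le\sum_l\arctan\beta_l\le2|B|\,\frac\pi2,$$

which proves the claim.

Now partition $[0,k]$ greedily, starting at $t=0$. Take the least $t'>t$ for which $(t,t')$ is bad. Split this interval into the good or empty interval $(t,t'-1)$ and the single step $(t'-1,t')$, and continue from $t'$. If there is no such $t'$, finish with $(t,k)$. This uses at most $8|B|+1$ intervals. By (7), (8), (9) and (12),

$$|\mathbb E\operatorname{area}(W)|\le10\big((8|B|+1)E+D\big). \tag{13}$$

**Step 6: the choice of $B$.** Put each node other than $*$ into $B$ independently with probability $\delta=1/(2\sqrt k)$. The mean of $|B|$ is $1+\delta k$.

Fix $W$ and one of its edges, and scan $W$ from that edge in either direction until a node of $B$ is met. The number of distinct nodes seen has mean at most $1/\delta$ in each direction. Thus the mean of $D$ is at most $2E/\delta$. Averaging (13) over $B$ gives

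$$|\mathbb E\operatorname{area}(W)|\le10\,(9+8\delta k+2/\delta)\,E=10\,(9+8\sqrt k)\,E\le170\sqrt k\,E.\qquad∎$$

### A.3 Proof of Theorem 4

Take $\rho>r$ and the circulation of Lemma 2. Write $F=\frac12\langle\cdot,H\cdot\rangle+\psi$ and $\zeta_j=\nabla\psi(X_j)$, so that $\xi=\zeta+e$. Put

$$\Theta=\max_t|X|_t^2,\qquad \sigma=\sum_{j<k}\frac{\eta_j}{\sqrt{j+1}},\qquad d'=d-\gamma .$$

Expanding $U$ and $V$ gives

$$\langle U,\Lambda_tV\rangle=d^2|X|_t^2-|\xi|_t^2+2d\langle\xi,A_tX\rangle.$$

By (5), the same expression with $(d',\zeta)$ in place of $(d,\xi)$ is nonnegative. Multiplying it by $d/d'\ge1$ yields

$$d^2|X|_t^2-|\zeta|_t^2+2d\langle\zeta,A_tX\rangle\ge d\gamma|X|_t^2 .$$

We also have $|\zeta|_t\le d'|X|_t$, $|e|_t\le\eta_0|X|_t$ and $\eta_0\le\sigma\le\gamma$. Therefore

$$\langle U,\Lambda_tV\rangle\ge d\gamma|X|_t^2-2d\big(\sigma\Theta+|\langle e,A_tX\rangle|\big). \tag{14}$$

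To bound the last term, we decompose $e$ dyadically. Let $t_b=2^b-1$ for $b\ge0$. If $t_b<k$, then by (2) the map $X_j\mapsto e_j$ is well defined and $\eta_{t_b}$-Lipschitz on the points with $j=*$ or $t_b\le j<k$. Extend it with the same constant by Kirszbraun's theorem, and let $e^b_j$ be its value at $X_j$. If $t_b\ge k$, put $e^b=0$. Then $e=\sum_b(e^b-e^{b+1})$.

Fix $b$ with $t_b<k$, and put $z=e^b-e^{b+1}$, $\eta=2\eta_{t_b}$ and $t'=\min(t,t_{b+1})$. The family $z$ vanishes on $I_t\setminus I_{t'}$, and $|z|_i\le\eta\sqrt\Theta$ for all $i$. We may assume $\eta>0$, since otherwise $z=0$. Lemma 3, applied to $X$ and $z/\eta$ on $I_{t'}$, gives

$$|\langle z,A_{t'}X\rangle|\le680\sqrt{t'}\,\eta\Theta.$$

Let $\hat X$ be the harmonic extension of $X|_{I_{t'}}$ for $\Lambda_t$, and let $Y=X-\hat X$. By (T1), $\langle z,\Lambda_t\hat X\rangle=\langle z,\Lambda_{t'}X\rangle$ and $|\hat X|_t=|X|_{t'}$. In particular, $|Y|_t\le2\sqrt\Theta$.

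The families $z$ and $Y$ have disjoint supports, so $\|z_i\|\|Y_j\|\le\|z_i-z_j\|\|Y_i-Y_j\|$ for all $i,j\in I_t$. Hence
$$|\langle z,\Lambda_tY\rangle|\le2|z|_t|Y|_t\le4\eta\Theta.$$
The symmetric parts of $\Lambda_t$ and $\Lambda_{t'}$ contribute at most $\eta\Theta$ each. Altogether,

$$|\langle z,A_tX\rangle|\le(680\sqrt{t'}+6)\,\eta\Theta\le2000\cdot2^{b/2}\eta_{t_b}\Theta .$$

Since $(\eta_j)$ is nonincreasing, $\sum_{b:\,t_b<k}2^{b/2}\eta_{t_b}\le2\sigma$. Thus $|\langle e,A_tX\rangle|\le4000\,\sigma\Theta$. With $\sigma\le c_0\gamma$, (14) becomes

$$\langle U,\Lambda_tV\rangle\ge d\gamma\big(|X|_t^2-\Theta/2\big).$$

At an index $t$ attaining $\Theta$, the second inequality in (1) gives $d\gamma\Theta/2\le\rho^2\|X_0\|^2$. The first inequality in (1) then gives

$$\|X_k\|^2\le\rho^2\|X_0\|^2+d\gamma\Theta/2\le2\rho^2\|X_0\|^2 .$$

Let $\rho\downarrow r$. ∎

### A.4 Proof of Theorem 5

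Choose $\gamma\in(0,d/2)$ so that each eigenvalue of $H_*$ is within $d-2\gamma$ of $\Sigma$. Then $y\mapsto\frac12\langle y,H_*y\rangle$ belongs to $\mathcal F(\Sigma,d-2\gamma)$. Write $\mathcal F'=\mathcal F(\Sigma,d-\gamma)$.

The early iterates may lie where nothing is known about $f$. We absorb their errors by adding an auxiliary run whose early points are far apart.

**Step 1: the auxiliary run.** Call a run *consistent* if $X_i=X_j$ implies $G_i=G_j$. Call the indices $i$ and $j$ *twins* if $X_i=X_j$ in every consistent run. We claim that for each $k_0$ there is a run $(w_j)$ on a member of $\mathcal F'$ such that

$$\|w_i\|\ge1,\qquad\|w_i-w_j\|\ge1\qquad\text{for all }i<k_0\text{ and all }j\text{ that are not twins of }i. \tag{15}$$

Fix $c\in\Sigma$. On $\lambda x^2/2$, the iterates starting from $1$ are polynomials $p_j(\lambda)$ with $p_j(0)=1$. Choose $\lambda$ near $c$ so that $p_i(\lambda)\ne0$ for all $i<k_0$. By (3), $r_j\to0$, so $p_j(\lambda)\to0$. This run separates the first $k_0$ points uniformly from the origin and from all sufficiently late points.

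Only finitely many pairs $(i,j)$ that are not twins remain. For each of them, take a consistent run with $X_i\ne X_j$. Apply a linear functional that is injective on its points up to index $\max(i,j)$. Up to that index, the resulting scalar run satisfies $G_l=q(X_l)$ for an interpolating polynomial $q$.

Now run the method from the same starting point with the oracle $g_\theta(x)=(1-\theta)cx+\theta q(x)$. The difference $X_i-X_j$ is a polynomial in $\theta$ that is nonzero at $\theta=1$. It is therefore nonzero for all small $\theta>0$. For $\theta\in[0,1]$, the points in question stay in a fixed interval, and on this interval $|g_\theta'-c|\le d-\gamma$ for small $\theta$. Continue $g_\theta$ with slope $c$ outside the interval, and translate its zero to the origin. This gives a run on a member of $\mathcal F'$ that separates $i$ from $j$.

A rescaled direct sum of these finitely many runs satisfies (15).

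**Step 2: the iterates.** Multiply the second-order Taylor remainder of $f(x^*+\cdot\,,u)$ by a smooth cutoff at a small scale. The Hessian of the product tends to zero uniformly with the scale. Hence there is $F_1\in\mathcal F'$ with $\nabla F_1(y)=\nabla_xf(x^*+y,u)$ for small $y$.

Put $y_j=x^{(j)}-x^*$. Since $y_j\to0$, the errors $\nabla_xf(x^{(j)},u)-\nabla F_1(y_j)$ vanish from some index $k_0$ on. They are bounded by some $K$, and they agree at twins.

By (15), the run $X_j=(Rw_j,y_j)$ satisfies (2) with $\eta_i=2K/R$ for $i<k_0$ and $\eta_i=0$ otherwise. For large $R$, Theorem 4 applies at every step. Thus there is a constant $C_0$ with

$$\|x^{(j)}-x^*\|\le C_0r_j\qquad(j\ge0). \tag{16}$$

**Step 3: the derivatives form a run.** Let $\|s\|=1$ and $0<\varepsilon\le1$. All constants below are independent of $s$, $\varepsilon$ and $k$.

For $Y=(Y^0,\dots,Y^n)\in(\mathbb R^N)^{n+1}$, let $\Phi(Y)$ list the Taylor coefficients at $0$, up to order $n$, of

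$$\tau\mapsto\nabla_xf\Big(\sum_lY^l\tau^l,\ u+\varepsilon\tau s\Big).$$

Let $Y_j$ and $Y_*$ list the Taylor coefficients of $x^{(j)}(u+\varepsilon\tau s)$ and $x^*(u+\varepsilon\tau s)$. Differentiating (FM) shows that $(Y_j,\Phi(Y_j))$ is a consistent run. Also, $\Phi(Y_*)=0$. Put $Z_j=Y_j-Y_*$ and

$$\Psi(Z)=\Phi(Y_*+Z)-(H_*Z^0,\dots,H_*Z^n).$$

Then $\Psi(0)=0$. We claim that there are $K_1$ and $\delta\in(0,1]$ such that

$$\Psi\text{ is }K_1(\rho+\varepsilon)\text{-Lipschitz on }\{\|Z\|\le\rho\}\quad\text{for all }\rho\le\delta. \tag{17}$$

On this ball, $\|Y^0-x^*\|\le\rho$ and $\|Y^l\|=O(\rho+\varepsilon)$ for $l\ge1$. The claim is clear for the component of order zero. For $l\ge1$, the chain rule writes $\Phi(Y)^l-H_*Y^l$ as $(\nabla_x^2f(Y^0,u)-H_*)Y^l$ plus finitely many further terms. Each of them is a constant multiple of a derivative of $\nabla_xf$ of order at most $n$ at $(Y^0,u)$, applied either to $\varepsilon s$ alone or to at least two vectors from among $\varepsilon s,Y^1,\dots,Y^n$. By A1 and A2, all these terms have Lipschitz constant $O(\rho+\varepsilon)$. This proves (17).

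**Step 4: the choice of constants.** Let $\beta=c_0\gamma/4$ and

$$S(a,K)=\sum_{j\ge0}\frac{\min(a,K\bar r_j)}{\sqrt{j+1}}.$$

By (3) and dominated convergence, $S(a,K)\to0$ as $a\to0$, for each $K$. We make four choices in order.

1. Choose a new $k_0$ so that $a_0=C_0\bar r_{k_0}$ satisfies $a_0\le\delta/2$ and $K_1S(a_0,C_0)\le\beta$. Take $(w_j)$ as in (15).
2. Let $K_2$ bound $\|\Psi\|$ on the ball of radius $\delta$ and at the points $Z_j$, $j<k_0$. Choose $R$ with $4K_2\sqrt{k_0}/R\le\beta$. Put $X_j=(Rw_j,Z_j)$ and $K_3=\sqrt2\sup_{s,\varepsilon}\|X_0\|$.
3. Choose $k_1$ so that $a_1=K_3\bar r_{k_1}$ satisfies $a_1\le\delta/2$ and $K_1S(a_1,K_3)\le\beta$.
4. Choose $\varepsilon_0\in(0,1]$ so that $2K_1\varepsilon_0\le\beta$, and so that $\|(Z_j^1,\dots,Z_j^n)\|\le a_1$ for all $j<k_1$ and $\varepsilon\le\varepsilon_0$.

**Step 5: induction.** Fix $k\ge1$ and let $\varepsilon=\varepsilon_0/\sqrt k$. We show that $\|X_j\|\le K_3r_j$ for all $j\le k$. This holds for $j=0$, because $r_0\ge1$.

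Assume it holds for all indices below $j$. By (16) and the choices above,

$$\|Z_i\|\le\rho_i:=\min(a_0,C_0\bar r_i)+\min(a_1,K_3\bar r_i)\le\delta\qquad(k_0\le i<j).$$

Regard $(X_i)$ as a perturbed run on the direct sum of the rescaled auxiliary function and $n+1$ copies of $\frac12\langle\cdot,H_*\cdot\rangle$. Its errors are $e_i=(0,\Psi(Z_i))$. On the indices below $j$, condition (2) holds with the nonincreasing sequence

$$\eta_i=K_1(\rho_i+\varepsilon)+\frac{2K_2}R\,\mathbf 1_{i<k_0}.$$

For $i\ge k_0$, this follows from (17). For $i<k_0$, it follows from (15), since the errors are bounded by $K_2$ and agree at twins. Moreover,

$$\sum_{i<j}\frac{\eta_i}{\sqrt{i+1}}\le3\beta+2K_1\varepsilon\sqrt k\le c_0\gamma .$$

Theorem 4 gives $\|X_j\|\le\sqrt2\,r_j\|X_0\|\le K_3r_j$, which completes the induction.

The component of order $l$ of $Z_k$ now gives

$$\big\|(D_u^lx^{(k)}-D_u^lx^*)[s,\dots,s]\big\|\le l!\,K_3\,\varepsilon_0^{-l}\,k^{l/2}r_k .$$

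Take the supremum over $s$ and use polarization. ∎

### A.5 Proof of Corollaries 6 and 7

In Corollary 6, the guarantee applies to a translate of $f(\cdot,u)$, so the iterates converge. Condition (3) holds, and Theorem 5 applies by Example 1.

In Corollary 7, choose $m>0$ below the smallest eigenvalue of $H_*$. By strong convexity, the method has rate $O((k+1)^{-p/2})$ on $\mathcal F_{m,L}$. This rate satisfies (3), because $p>1$. By convexity and A1, $x^*$ is the unique minimizer of $f(\cdot,u)$, so convergence of the values implies $x^{(k)}\to x^*$. Apply Theorem 5 with $l=1$. ∎

### A.6 Proof of Proposition 9

Let $\|s\|=1$, and define

$$\frac1\varepsilon=\frac\kappa R+\frac{4M(1+\kappa)\sqrt k}{c_0\gamma},\qquad X_j=\big(x^{(j)}-x^*,\ \varepsilon(\dot x^{(j)}-\dot x^*)\big).$$

Then $\|X_0\|\le\sqrt2R$. Write $B(x)=D(\nabla_xf)(x,u)$, so that $B(x^*)(\dot x^*,s)=0$. The sequence $(X_j)$ is a perturbed run on the direct sum of $f(x^*+\cdot\,,u)$ and $\frac12\langle\cdot,H_*\cdot\rangle$, with errors

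$$e_j=\Big(0,\ \varepsilon\big(B(x^{(j)})-B(x^*)\big)(\dot x^{(j)},s)\Big).$$

For all $i,j$, including $j=*$, the Lipschitz continuity of $B$ gives

$$\|e_i-e_j\|\le M\big(\varepsilon(1+\kappa)+\|X_i\|+\|X_j\|\big)\|X_i-X_j\| .$$

Suppose that $\|X_i\|\le2Rr_i$ for all $i<j$, where $j\le k$. This holds for $i=0$. Then (2) holds below index $j$ with
$$\eta_i=M\varepsilon(1+\kappa)+4MR\max_{i\le l\le k}r_l .$$
Each of the two terms contributes at most $c_0\gamma/2$ to $\sum_{i<j}\eta_i/\sqrt{i+1}$. Theorem 4 gives $\|X_j\|\le2Rr_j$. By induction, $\|\dot x^{(k)}-\dot x^*\|\le2Rr_k/\varepsilon$, which is the claim. ∎

### A.7 Proof of Proposition 10

Let $F$ be convex with $L$-Lipschitz gradient, minimizer $0$ and minimum value $0$. In a block of length $K$, put $v_j=z_j-z_{j-1}$ and $E_j=\frac12\|v_j\|^2+\alpha F(z_j)$. By (4), $\alpha\nabla F(z_j)=v_j-v_{j+1}$. The descent lemma therefore gives

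$$\alpha F(z_{j+1})-\alpha F(z_j)\le\langle v_j-v_{j+1},v_{j+1}\rangle+\tfrac1{2K}\|v_{j+1}\|^2 .$$

Hence $E_{j+1}\le E_j+E_{j+1}/K$. Since $(1-1/K)^{-(K-1)}\le3$ for $K\ge2$, we get $F(z_j)\le3F(z_0)$ for all $j<K$.

Let $\hat x=x^{(2K-2)}$. We have $\|\hat x\|\le\|x^{(0)}\|$ and $\|\nabla F(\hat x)\|^2\le2LF(\hat x)$. A second use of the descent lemma gives

$$F(z_0)\le2F(\hat x)+4L\theta^2\|x^{(0)}\|^2 .$$

The values of Gradient Descent decay geometrically on $\mathcal F_{m,L}$ and like $O(1/k)$ on convex functions. The indices of the block lie between $K$ and $4K$. Both guarantees follow.

Now let $f(x,u)=ux^2/2$, so that $x^*\equiv0$. Solving (4) gives

$$z_j=z_0\,\frac{\cos\vartheta_j}{\cos(\phi/2)},\qquad\vartheta_j=(j+\tfrac12)\phi,\qquad2\sin(\phi/2)=\sqrt{\alpha u},$$

where $z_0=\theta+(1-\theta)(1-u/L)^{K-1}$.

At a fixed $u\in(0,L)$, the difference $z_0-\theta$ and its derivatives are exponentially small in $K$. The function $\phi$ and each of its derivatives are $O(K^{-1/2})$, with $\phi\sim(u/(LK))^{1/2}$ and $\phi'\sim(4LKu)^{-1/2}$. Therefore

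$$D_u^nz_j=\theta\Big[(\vartheta_j')^n\cos(\vartheta_j+n\pi/2)+O\big(K^{(n-1)/2}\big)\Big]$$

uniformly in $j<K$.

For $K/2\le j<K$, the derivative $\vartheta_j'$ is at least a constant times $\sqrt K$. Over this range, the phases $\vartheta_j$ advance in steps tending to zero and cover an interval whose length tends to infinity. So for every large $K$, some $j$ in the range has $|\cos(\vartheta_j+n\pi/2)|\ge1/2$. For this $j$, $|D_u^nz_j|$ is at least a positive constant times $K^{n/2-p}$. ∎
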